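# A Short Proof of the O(n log U) Bound for Separable Convex Integer Minimization on a Chain

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the problem of minimizing $\sum_{j=1}^n C_j(x_j)$ over integers $l \le x_1 \le \dots \le x_n \le u$, where each $C_j$ is convex and can be evaluated in $O(1)$ time. Ahuja and Orlin showed that $O(n \log U)$ time suffices, where $U = u - l$. We give a self-contained proof of this bound that consists of one short lemma and one induction. The algorithm is a known binary search on the range of values, and our contribution is the proof that it is correct. We write an optimal solution as a clipped part plus a remainder, replace the clipped part, and apply convexity once. The argument has no case analysis and no tie-breaking rule, and it requires neither strict convexity nor derivatives. It also gives the $O(n \log n)$ bound for real-valued isotonic median regression with nonnegative weights.

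## 1. INTRODUCTION

This paper concerns the *generalized isotonic regression problem* in integer variables:

$$\text{Minimize } F(x) = \sum_{j=1}^n C_j(x_j) \tag{1a}$$

subject to

$$l \le x_1 \le x_2 \le \dots \le x_n \le u, \qquad x \text{ integer}. \tag{1b}$$

Here $l \le u$ are integers, $U = u - l$, and each $C_j$ is a real-valued convex function on $[l,u]$.

The classical method for (1) is the Pool Adjacent Violators (PAV) algorithm, which takes $O(n^2 \log U)$ time when function evaluations have unit cost (see Best, Chakravarti, and Ubhaya [2000]). The main result of Ahuja and Orlin [2001], their Theorem 2, lowers this bound to $O(n \log U)$ by means of a scaling version of PAV. Their proof uses two quoted lemmas on pooling, two lemmas on rounded minimizers of blocks, and an analysis of the merges within a scaling phase.

Later work replaced pooling by splitting. One solves a two-valued problem at the middle of the range, assigns each variable to the lower or upper half accordingly, and recurses. This approach rests on the threshold theorems of Hochbaum [2001] and Hochbaum and Queyranne [2003]. Versions of it appear in Stout [2013], in Lim [2018], and in the programming contest literature (Gao [2018]). The running time is easy to bound. The work lies in showing that the two-valued problem assigns the variables correctly, and the short arguments that we know are of three kinds:

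- *Perturbation.* One argument repairs the variables that lie wrongly above the threshold, and a second repairs those wrongly below it. Each needs a check of feasibility and of cost, and ties must be resolved. This is the usual proof of a threshold theorem.
- *Level sets.* The objective is decomposed into one two-valued problem per threshold. One proves that their solutions can be chosen to be nested, and then reassembles them (see Jordan, Mühlemann, and Ziegel [2020, Section 3]).
- *Clipping.* Ghazi et al. [2022, Section 3.1] show that an optimal solution, clipped to a subinterval, is optimal for that subinterval. They treat the variables above, below, and inside the subinterval separately. Splitting needs the converse, namely that *every* optimal solution for the subinterval arises in this way.

In this paper, we prove that converse with a single exchange involving all variables at once. The exchange needs no sets of misplaced variables and no decomposition of the objective. It preserves the ordering because a sum of nondecreasing vectors is nondecreasing. We thus obtain the bound of Ahuja and Orlin under their assumptions, with the splitting algorithm in place of scaling PAV.

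The algorithm and the two-valued case of our lemma belong to the work cited above. Choosing an optimal solution nearest to a reference point is a standard device in proximity proofs (see Hochbaum and Shanthikumar [1990]), and inequalities like (2) below are familiar in discrete convex analysis (see Murota [2003]). What is new, to our knowledge, is the exchange that proves Lemma 1. None of the cited results is used in the proofs.

## 2. PRELIMINARIES

**Assumption:**

We use the computational model of Ahuja and Orlin.

**Assumption 1.** *An evaluation of any $C_j$, an arithmetic operation, and a comparison each take $O(1)$ time.*

In time bounds, $\log U$ stands for $\log_2 \max\{U,2\}$. Problem (1) requires evaluations only at integers. Costs that are given only on the integers, with nondecreasing differences, are covered by linear interpolation.

**Clipping:**

Given an interval $[\alpha,\beta]$, let

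$$\operatorname{clip}(\theta) = \min\{\max\{\theta,\alpha\},\beta\}$$

be the point of the interval nearest to $\theta$. We clip a vector by clipping each component. The function $\operatorname{clip}$ is continuous and piecewise linear with slopes 0 and 1. Hence both $\operatorname{clip}(\theta)$ and $\theta - \operatorname{clip}(\theta)$ are nondecreasing in $\theta$.

## 3. THE CLIPPING LEMMA

Let $P(\alpha,\beta)$ denote problem (1) with the bounds $\alpha, \beta$ in place of $l, u$.

**Lemma 1.** *Let $l \le \alpha \le \beta \le u$ be integers, and let $z$ be any optimal solution of $P(\alpha,\beta)$. Then $P(l,u)$ has an optimal solution $x$ with $\operatorname{clip}(x) = z$.*

**Proof:** Among the optimal solutions of $P(l,u)$, let $x$ be one nearest to $z$ in Euclidean distance. Put

$$w = \operatorname{clip}(x), \qquad y = z + (x - w).$$

The integer vectors $w$, $x-w$, and $z$ are nondecreasing, and hence so is $y$.

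Since $z_j \in [\alpha,\beta]$, the number $w_j$ lies between $x_j$ and $z_j$. Thus, for some $\lambda_j \in [0,1]$,

$$w_j = \lambda_j x_j + (1-\lambda_j) z_j, \qquad y_j = (1-\lambda_j) x_j + \lambda_j z_j .$$

So $y_j$ also lies between $x_j$ and $z_j$, and $y$ is feasible for $P(l,u)$. Applying the convexity of $C_j$ to these two expressions and summing gives

$$F(y) + F(w) \le F(x) + F(z). \tag{2}$$

As $w$ is feasible for $P(\alpha,\beta)$, we have $F(w) \ge F(z)$. By (2), $y$ is optimal for $P(l,u)$. But $y$ lies componentwise between $x$ and $z$, so the choice of $x$ forces $y = x$, that is, $w = z$. ■

The same proof applies when the chain is replaced by any system of constraints of the form $x_i \le x_j$. The chain matters only in the next section, where it makes the two-valued problem easy.

## 4. THE SPLITTING ALGORITHM

The procedure *split*$(p,q,r,s)$ of Figure 1 solves the instance of (1) with variables $x_p,\dots,x_q$ and bounds $r$ and $s$. The algorithm consists of the call *split*$(1,n,l,u)$.

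```
procedure split(p, q, r, s);
begin
   if p > q then return;
   if r = s then set x*_j := r for j = p, ..., q and return;
   m := ⌊(r + s)/2⌋;
   D(p − 1) := 0;
   for j := p to q do D(j) := D(j − 1) + C_j(m) − C_j(m + 1);
   let k be any index in {p − 1, ..., q} that minimizes D(k);
   split(p, k, r, m);
   split(k + 1, q, m + 1, s);
end;
```

**Figure 1. The splitting algorithm.**

We prove correctness by induction on $s - r$. There is nothing to prove if $p > q$ or $r = s$. Otherwise $r \le m < s$. The feasible solutions for the bounds $m$ and $m+1$ are the vectors $z^i$, for $p-1 \le i \le q$, given by

$$z^i_j = m \ \text{ for } j \le i, \qquad z^i_j = m+1 \ \text{ for } j > i.$$

The cost of $z^i$ is $D(i) + \sum_{j=p}^q C_j(m+1)$, so $z^k$ is optimal for these bounds. By Lemma 1, some optimal solution $x$ for the bounds $r$ and $s$ clips to $z^k$. This means that

$$r \le x_p \le \dots \le x_k \le m \qquad\text{and}\qquad m+1 \le x_{k+1} \le \dots \le x_q \le s, \tag{3}$$

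where either group of variables may be empty. Every integer vector satisfying (3) is feasible, so it suffices to minimize the cost subject to (3). The two groups are independent, and by induction the two recursive calls optimize them.

We turn to the running time. A range of $R$ integers is split into ranges of at most $\lceil R/2 \rceil$ integers, so the recursion has depth at most $\lceil \log_2 (U+1) \rceil$. A call with $p \le q$ takes $O(q-p+1)$ time outside its recursive calls, and we charge the constant cost of a call with $p > q$ to its parent. Calls at the same depth have disjoint sets of variables, so each depth takes $O(n)$ time. This proves the main theorem.

**Theorem 1.** *For convex functions $C_1,\dots,C_n$, and under Assumption 1, the splitting algorithm finds an optimal integer solution of (1) in $O(n \log U)$ time.*

To optimize over multiples of $1/K$ for a positive integer $K$, apply Theorem 1 to the functions $C_j(\theta/K)$ with bounds $Kl$ and $Ku$. This takes $O(n \log (UK))$ time.

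## 5. A SPECIAL CASE: ISOTONIC MEDIAN REGRESSION

The *isotonic median regression problem* has costs $C_j(\theta) = c_j|\theta - a_j|$, with real $a_j$ and $c_j \ge 0$, and real variables $x_1 \le \dots \le x_n$. Ahuja and Orlin [2001, Theorem 3] derive an $O(n \log n)$ bound for it, and Rote [2019] obtains the same bound by a simple dynamic program. We show that it also follows from the argument above.

Sort the data, and let $v_0 < v_1 < \dots < v_d$ be the distinct values of the $a_j$. Clipping to $[v_0,v_d]$ preserves the ordering and increases no term of the cost. We may therefore impose the bounds $v_0$ and $v_d$.

Lemma 1 holds for these costs with real variables and real bounds. Indeed, the optimal solutions form a nonempty compact set, so one of them is nearest to $z$. The rest of the proof is unchanged once the word "integer" is deleted.

Now run *split*$(1,n,0,d)$, letting each integer $t$ stand for $v_t$ in function evaluations and in the output. The vectors $z^i$ then have entries $v_m$ and $v_{m+1}$. To apply the lemma, we must check that $z^k$ is optimal among all *real* vectors $w$ with $v_m \le w_p \le \dots \le w_q \le v_{m+1}$. Setting $w_{p-1} = v_m$ and $w_{q+1} = v_{m+1}$, we can write any such vector as the convex combination

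$$w = \sum_{i=p-1}^{q} \frac{w_{i+1}-w_i}{v_{m+1}-v_m}\, z^i .$$

Every $C_j$ is affine on $[v_m,v_{m+1}]$. The cost of $w$ is therefore a weighted average of the costs of the $z^i$, and so it is at least the cost of $z^k$.

The induction of Section 4 now shows that *split*$(p,q,r,s)$ solves the real-valued problem with bounds $v_r$ and $v_s$. Since $d < n$, the recursion takes $O(n \log n)$ time, as does the sorting. We have proved the following.

**Theorem 2.** *Under Assumption 1, sorting followed by the splitting algorithm finds an optimal real solution of the isotonic median regression problem with nonnegative weights in $O(n \log n)$ time.*
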